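# Transformer Energy Descent from a Coordinate-Wise Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang and Wipf model a Transformer layer as two gradient steps, taken on different energies, followed by a ReLU. Their main theorem gives conditions under which this composite step does not increase the total energy, and its proof uses four lemmas about an auxiliary proximal problem. Is that problem needed? We show that it is not. In each coordinate, the deviation of the layer from an exact gradient step is the maximum of two explicit numbers. Squaring this identity and summing proves the theorem in a few lines, without subgradients, optimality conditions or convexity. The same calculation enlarges the admissible threshold by a factor of $\sqrt2$, and the enlarged threshold is sharp.

## 1 Introduction

Unfolded optimization explains a deep network by finding an energy that its layers decrease. For Transformers this is delicate, because self-attention and the feed-forward network act on the same variable while following different energies, and an activation then alters the result. Yang, Huang and Wipf [1] treat this situation under the name *alternating inexact minimization*. Their analysis culminates in their Theorem 5.1, a descent guarantee for two gradient steps followed by a ReLU. This is the result we call the main theorem.

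Our contributions are as follows:

- Section 2 restates the theorem, resolves an inconsistency in its notation, and identifies the steps that make the existing proof long.
- Section 3 replaces those steps with one scalar inequality, and obtains the theorem with weaker hypotheses and the best possible constant. The complete proof is Appendix B.1. Its only outside ingredient is the quadratic upper bound for smooth functions, which is proved in Appendix A.
- Section 4, which the proof does not use, discusses the application to softmax attention. There one auxiliary statement of [1] needs a correction.

## 2 Brief Background on Alternating Inexact Minimization

### 2.1 Mathematical Formulation

Let $f,g:\mathbb R^d\to\mathbb R$ be differentiable and put $h=f+g$. Throughout, $\nabla g$ and $\nabla h$ are Lipschitz with constants $L_g,L_h>0$, and the step sizes satisfy $0<\alpha_1\le\alpha_2\le L_h^{-1}$. In [1], $f$ and $g$ are also strongly convex, which we will not need.

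One iteration maps $x=y^{(t)}$ to $y=y^{(t+1)}$ by

$$
u=x-\alpha_1\nabla f(x),\qquad v=u-\alpha_2\nabla g(u),\qquad y=\mathrm{ReLU}(v). \tag{1}
$$

The total energy is $h+\phi$, where $\phi$ is $0$ on the nonnegative orthant and $+\infty$ elsewhere. The first two steps amount to a noisy gradient step on $h$:

$$
v=x-\alpha_2\nabla h(x)+\alpha_2\Delta,\qquad 
\Delta=\Big(1-\frac{\alpha_1}{\alpha_2}\Big)\nabla f(x)+\nabla g(x)-\nabla g(u). \tag{2}
$$

The hypotheses involve the following quantities, where as in [1] the denominators are assumed nonzero:

$$
\delta(x)=\frac{\|\nabla f(x)\|}{\|\nabla h(x)\|},\qquad
\mathfrak D(p;x)=\frac{1}{\|p\|^2}\sum_{i=1}^d\min(x_i^2-p_i^2,0),\qquad
b=1-\frac{\alpha_1}{\alpha_2}+\alpha_1L_g. \tag{3}
$$

Theorem 5.1 of [1] asserts that $h(y)+\phi(y)\le h(x)+\phi(x)$ whenever, for some $\kappa\in(0,1)$,

$$
\mathfrak D(\alpha_2\nabla h(x);x)\ge-\kappa
\qquad\text{and}\qquad
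\delta(x)\le\mathscr C'=\frac{c_P\lambda\sqrt{1-\kappa}}{\sqrt2\,b}. \tag{4}
$$

Here $\lambda>0$, and $c_P$ is a strong convexity constant of

$$
P(z)=\frac1{2\lambda}\|z-x+\alpha_2\nabla h(x)\|^2+\phi(z).
$$

On the open orthant $P$ has Hessian $I/\lambda$, so $c_P\lambda\le1$. The strongest form of the theorem has $c_P\lambda=1$. We mention $P$ only to explain the constant in (4).

**Remark 2.1.** The symbol $\delta$ has two meanings in [1]. The main text introduces it as $\|\Delta\|/\|\nabla h(x)\|$. The proofs use the ratio in (3), which is written out in the proof of Lemma 4.3 there. We follow the proofs. Remark 3.4 settles the other reading as well, by proving it in the range of $b$ where it is true and refuting it elsewhere.

### 2.2 Related Work and Limitations

***Optimization-Induced Transformers.*** The only earlier proof of the theorem that we know is the original one [1, Appendix D]. Porras-Valenzuela, Hadou and Ribeiro [2] review the construction in their study of constrained unrolling. Zimin, Polyanskiy and Rigollet [3] use a related splitting viewpoint to design architectures. From [1] we retain the decomposition (2) and the triangle-inequality bound on $\Delta$, which we rederive in one line.

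***Inexact Gradient and Proximal Steps.*** Without constraints, it is classical that gradient descent tolerates a relative error below one [4]. For composite objectives, Reddi et al. [5] and Li and Li [6] prove one-step inequalities that allow an inexact gradient and a nonconvex smooth part. Their method starts from the optimality condition of the proximal subproblem, compares the computed step with the exact one, and bounds a cross term. It can also be used to reach our estimate (8), and we do not claim that this estimate is beyond existing techniques. That route, however, retains the proximal apparatus that we wish to remove.

### 2.3 Key Obstacles to a Short Proof

The argument of [1] introduces the exact minimizer $x^*$ of $P$ and then has three tasks.

1. *Comparing the two steps.* It computes a subgradient of $P$ at $y$ and uses strong convexity to compare $P(x)$, $P(x^*)$ and $P(y)$ (Lemmas D.1 and D.2).
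2. *Measuring exact progress.* It bounds $\|x-x^*\|$ from below, coordinate by coordinate, in terms of $\mathfrak D$ (Lemma D.3).
3. *Returning to the energy.* It compares $h+\phi$ with $P$ plus a constant, under a restriction on $\lambda$ (Lemma D.4).

All three arise from passing through $P$ and $x^*$. We make a coordinate-wise estimate directly on the computed point $y$, so that neither object is needed.

## 3 A Direct Derivation of Descent with ReLU Activations

### 3.1 Descent via a Scalar Identity

Write $p=\alpha_2\nabla h(x)$ for the exact step and $e=\alpha_2\Delta$ for its error. By smoothness, $h(y)\le h(x)$ as soon as $\|y-x+p\|\le\|p\|$. Since $y_i=\max(x_i-p_i+e_i,0)$, the vector to be bounded is known exactly:

$$
y_i-x_i+p_i=\max(e_i,\;p_i-x_i). \tag{5}
$$

The hypothesis on $\delta$ controls the first entry of this maximum. The hypothesis on $\mathfrak D$ controls the positive part of the second. This leads to the following result.

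**Theorem 3.1.** *Let $x$ and $y$ be related by (1), and suppose $\mathfrak D(\alpha_2\nabla h(x);x)\ge-\kappa$ for some $\kappa\in(0,1)$. Then*

$$
h(y)+\phi(y)\le h(x)+\phi(x)
$$

*whenever $\|\Delta\|\le\sqrt{1-\kappa}\,\|\nabla h(x)\|$, and in particular whenever $\delta(x)\le\sqrt{1-\kappa}/b$.*

Because $c_P\lambda\le1$, we have $\sqrt{1-\kappa}/b\ge\sqrt2\,\mathscr C'$. Theorem 3.1 therefore contains Theorem 5.1 of [1].

**Remark 3.2.** If the activation is omitted, (5) becomes $v-x+p=e$. The same proof then gives $h(v)\le h(x)$ whenever $\delta(x)\le1/b$, which is Theorem 4.1 of [1].

### 3.2 Sharpness of the Threshold

The short argument loses nothing, even under the convexity assumptions of [1].

**Proposition 3.3.** *For all $b,\kappa\in(0,1)$ and $\tau>0$, there is an instance of (1) in $\mathbb R^2$ with this value of $b$, with strongly convex quadratics $f,g$, and with $x\ge0$, such that*

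$$
\mathfrak D(\alpha_2\nabla h(x);x)=-\kappa,\qquad
b\,\delta(x)=\frac{\|\Delta\|}{\|\nabla h(x)\|}=\tau,\qquad
h(y)-h(x)=\frac{\tau^2-(1-\kappa)}2 .
$$

Thus neither threshold in Theorem 3.1 can be multiplied by a constant larger than one.

**Remark 3.4.** Suppose $\delta$ in (4) is read as $\|\Delta\|/\|\nabla h(x)\|$, with $c_P\lambda=1$. If $b\ge1/\sqrt2$, then $\mathscr C'\le\sqrt{1-\kappa}$, and Theorem 3.1 proves this reading too. If $b<1/\sqrt2$, then Proposition 3.3 with $\tau=\mathscr C'$ is a counterexample. Of the two definitions, only (3) makes the theorem true for all admissible parameters.

## 4 Implications for Transformer Layers

### 4.1 The Self-Attention Energy

For $Y\in\mathbb R^{n\times d}$ with rows $y_1,\dots,y_n$, put

$$
K_{ij}=\exp\big(-\tfrac12\|y_i-y_j\|^2\big),\qquad 
A(Y)_{ij}=\frac{K_{ij}}{\sum_kK_{ik}},\qquad 
E_0(Y)=-\sum_{i,j}K_{ij}.
$$

Since $K_{ij}=\beta_i\beta_j\exp(y_i^\top y_j)$ with $\beta_i=\exp(-\frac12\|y_i\|^2)$, the map $Y\mapsto A(Y)Y$ is the reweighted softmax update of [1]. Theorem 3.1 of [1] states that this update never increases $E_0(Y)+\frac12\|Y\|_F^2$. That statement is false, but it becomes true when the quadratic term is deleted.

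**Proposition 4.1.** *(a) The update $Y\mapsto A(Y)Y$ can increase $E_0(Y)+\frac12\|Y\|_F^2$. (b) It always satisfies $E_0(A(Y)Y)\le E_0(Y)$, with equality exactly when $Y$ is stationary for $E_0$.*

Part (b) is known. The update is Gaussian blurring mean shift, whose optimization interpretation is due to Cheng [7] and whose monotonicity is proved by Yamasaki and Tanaka [8]. For completeness, Appendix C.1 gives a proof using their tangent bound.

### 4.2 Descent of the Combined Layer

The softmax update is a gradient step whose size depends on the token and on $Y$, so it is not literally of the form (1). Our calculation nevertheless applies, because it allows an arbitrary error $e$ and a nonconvex $h$.

**Corollary 4.2.** *Let $W_a$ be invertible, and suppose $Q=I+\frac12(W_f+W_f^\top)$ is positive definite. Put $h(Y)=E_0(YW_a)+\frac12\mathrm{Tr}(YQY^\top)$. Then $\nabla h$ has a finite Lipschitz constant $L_h$. For $0<\alpha_2\le L_h^{-1}$, the layer*

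$$
Y\mapsto\mathrm{ReLU}\big[A(YW_a)\,Y\,(I-\alpha_2Q)\big]
$$

*strictly decreases $h$ at every entrywise nonnegative $Y$ outside a bounded set.*

This conclusion is qualitative. It rests on attention being a bounded perturbation of the identity, and we make no claim that the exceptional set is small.

## 5 Conclusion

The descent theorem of [1] follows from the identity (5) and the quadratic upper bound for smooth functions. Its two hypotheses divide a single budget $\|p\|^2$: the activation may use a fraction $\kappa$, and the error from alternating between $f$ and $g$ may use the rest. Proposition 3.3 shows that the whole budget can be spent.

## Appendix A: Theory Background

If $\nabla h$ is $L_h$-Lipschitz, then for all $x$ and $s$,

$$
h(x+s)-h(x)-\nabla h(x)^\top s=\int_0^1\big(\nabla h(x+ts)-\nabla h(x)\big)^\top s\,dt\le\frac{L_h}2\|s\|^2 .
$$

Take $s=y-x$, multiply by $2\alpha_2$, and use $\alpha_2L_h\le1$. With $p=\alpha_2\nabla h(x)$, this standard bound becomes

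$$
2\alpha_2\big(h(y)-h(x)\big)\le\|y-x+p\|^2-\|p\|^2. \tag{6}
$$

## Appendix B: Proofs of Section 3 Results

### B.1 The Proof of Theorem 3.1

We always have $\phi(y)=0$. We may assume $x\ge0$, since otherwise $\phi(x)=+\infty$. Put $p=\alpha_2\nabla h(x)$ and $e=\alpha_2\Delta$, so that $y_i=\max(x_i-p_i+e_i,0)$ by (2). Then

$$
(y_i-x_i+p_i)^2=\big[\max(e_i,\,p_i-x_i)\big]^2\le e_i^2+\max(p_i^2-x_i^2,\,0). \tag{7}
$$

Indeed, if $p_i\le x_i$, then $\max(e_i,p_i-x_i)$ lies between $e_i$ and $0$. If $p_i>x_i\ge0$, then $(p_i-x_i)^2\le(p_i-x_i)(p_i+x_i)=p_i^2-x_i^2$.

Summing (7) and substituting into (6) gives

$$
2\alpha_2\big(h(y)-h(x)\big)\le\|e\|^2-\sum_i\min(p_i^2,x_i^2)=\|e\|^2-\big(1+\mathfrak D(p;x)\big)\|p\|^2. \tag{8}
$$

Since $\mathfrak D(p;x)\ge-\kappa$, the right side is nonpositive when $\|\Delta\|\le\sqrt{1-\kappa}\,\|\nabla h(x)\|$. This condition holds when $\delta(x)\le\sqrt{1-\kappa}/b$, because (2) gives

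$$
\|\Delta\|\le\Big(1-\frac{\alpha_1}{\alpha_2}\Big)\|\nabla f(x)\|+L_g\|x-u\|=b\,\|\nabla f(x)\|=b\,\delta(x)\|\nabla h(x)\|. \qquad\blacksquare
$$

### B.2 The Proof of Proposition 3.3

Take $\alpha_1=\alpha_2=1$, $x=(1,0)$ and $p=(\sqrt{1-\kappa},\sqrt\kappa)$. Define

$$
h(z)=\tfrac12\|z-x+p\|^2,\qquad f(z)=\tfrac{1-b}2\|z-x\|^2+\tfrac\tau b\,z_1,\qquad g=h-f.
$$

The Hessians of $f$, $g$ and $h$ are $(1-b)I$, $bI$ and $I$. Hence $L_h=1$ and $L_g=b$, in agreement with the definition of $b$ in (3).

We have $\nabla h(x)=p$, $\|p\|=1$ and $\mathfrak D(p;x)=-\kappa$. By (2), $\Delta=b\nabla f(x)=(\tau,0)$. Identity (5) now gives $y-x+p=(\tau,\sqrt\kappa)$. Therefore $h(y)=\frac12(\tau^2+\kappa)$, while $h(x)=\frac12$. $\blacksquare$

## Appendix C: Proofs of Section 4 Results

### C.1 The Proof of Proposition 4.1

Let $s_i$ be the $i$-th row of $A(Y)Y-Y$.

(a) Take $n=3$, $d=1$ and $Y=(M,M,M-1)^\top$, and put $q=\exp(-\frac12)$. Then

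$$
s_1=s_2=-\frac q{2+q},\qquad s_3=\frac{2q}{1+2q},
$$

and $s_1+s_2+s_3>0$ because $q<1$. The change in $E_0$ does not depend on $M$. The change in $\frac12\|Y\|_F^2$ is $M(s_1+s_2+s_3)$ plus a constant. Their sum is positive for large $M$.

(b) By definition, $\sum_jK_{ij}(y_i-y_j)=-s_i\sum_jK_{ij}$. Bound the concave function $-\exp(-z)$ by its tangent at $z=\frac12\|y_i-y_j\|^2$, and then use this identity and the symmetry of $K$:

$$
\begin{aligned}
E_0(A(Y)Y)-E_0(Y)
&\le\sum_{i,j}K_{ij}\Big[(y_i-y_j)^\top(s_i-s_j)+\tfrac12\|s_i-s_j\|^2\Big]\\
&=\sum_{i,j}K_{ij}\Big[-\|s_i\|^2-\|s_j\|^2+\tfrac12\|s_i-s_j\|^2\Big]\\
&=-\tfrac12\sum_{i,j}K_{ij}\|s_i+s_j\|^2\;\le\;-2\sum_i\|s_i\|^2 .
\end{aligned}
$$

The last step keeps only the diagonal terms, where $K_{ii}=1$. The energy is therefore unchanged exactly when every $s_i$ vanishes. This is stationarity, since $\nabla_{y_i}E_0=-2s_i\sum_jK_{ij}$. $\blacksquare$

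### C.2 The Proof of Corollary 4.2

The function $F(Y)=E_0(YW_a)$ has bounded gradient and Hessian, because the Gaussian does. Hence $\nabla h$ is Lipschitz. Regarding matrices as vectors, the layer is $\mathrm{ReLU}(x-p+e)$ with

$$
x=Y,\qquad p=\alpha_2\big(\nabla F(Y)+YQ\big),\qquad e=\big(A(YW_a)Y-Y\big)(I-\alpha_2Q)+\alpha_2\nabla F(Y).
$$

For any $Z$, each row of $A(Z)Z-Z$ has norm at most $n$, since $r\exp(-r^2/2)\le1$ and $\sum_jK_{ij}\ge1$. Taking $Z=YW_a$ and multiplying by $W_a^{-1}$ shows that $e$ is bounded uniformly in $Y$.

Let $c>0$ be the least eigenvalue of $Q$. As $\|x\|\to\infty$, we have $p^\top x\ge\alpha_2c\|x\|^2-O(\|x\|)$ and $\|p\|=O(\|x\|)$. Apply Cauchy–Schwarz to $|p_ix_i|=\min(|p_i|,|x_i|)\max(|p_i|,|x_i|)$ to obtain

$$
\sum_i\min(p_i^2,x_i^2)\ge\frac{(p^\top x)^2}{\|p\|^2+\|x\|^2}\longrightarrow\infty .
$$

The derivation of (8) is valid for any $e$ and any $x\ge0$. Its right side is thus negative for all sufficiently large $\|x\|$. $\blacksquare$
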